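# Learning Subclasses of Linear Languages from One Node of Each Skeleton

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sempere and Nagaraja proposed to infer the Terminal and Structural Distinguishable Linear (TSDL) languages from the complete skeletons of positive strings. We prove that one unlabelled node of each skeleton, at a height fixed by the length of the string, suffices for identification in the limit. So does one bit per string, which tells whether a factor chosen independently of the target is a constituent. Both results hold at every level of a hierarchy that contains the TSDL grammars and exhausts the unambiguous linear grammars in normal form. Plain strings do not suffice. Among the presentations that show each node down to a depth depending on its height, we characterize those that allow identification. The method has cubic update time. For our one-node presentation, characteristic sets of TSDL grammars need strings of doubly exponential length in the worst case, and such lengths suffice.

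**Keywords:** Grammatical inference, linear languages, positive data, partial structural information.

## 1 Introduction

The linear languages cannot be identified in the limit from positive strings [Go67], so methods for them restrict the class or enrich the data. Radhakrishnan and Nagaraja [RN87, RN88] treated terminal distinguishable regular and even linear languages, in which a string determines its own *skeleton*, or unlabelled derivation tree. Clark and Eyraud [CE07], Yoshinaka [Yo08] and Kuriyama [Ku14] dispense with skeletons by assuming that the language is substitutable in various senses.

A second line of work supplies the skeletons as data. Sakakibara [Sa92] inferred reversible context-free grammars in this way. Sempere and Nagaraja [SN98] introduced the TSDL languages, and their main theorem states that these are identifiable in the limit from positive skeletons. Fernau [Fe07] gave a general theory, that of function distinguishable tree languages. These results use every node of every example. Partially bracketed data were studied experimentally by Pereira and Schabes [PS92], and by Hwa [Hw99], who found the high constituents to be the most informative. Charikar, Kleinberg and Pabbaraju [CKP26a, CKP26b] have obtained general identification theorems with very small annotations. Their annotations are colourings designed for each language, whereas ours must be true statements about the target's own skeletons.

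In this paper we show that almost all of the skeleton can be withheld. A string of length $\ell$ has $\ell$ internal nodes, and it is enough to bracket the one that spans $2^{\lfloor\log_2\ell\rfloor}$ letters (Theorem 1). The bracket can be replaced by the answer to one predetermined yes/no question, asked only at an arbitrarily sparse set of lengths (Corollary 1). With no structural information, identification is impossible (Theorem 2), so none of the string-learnable classes above contains the TSDL languages. We also enlarge the class, by relaxing its defining conditions to numerical bounds. We know of no earlier identification theorem for TSDL languages from incomplete skeletons. Unlike [Sa92, Fe07], we do not treat nonlinear or ambiguous grammars.

Section 2 defines the data. Section 3 introduces the class and proves an inclusion lemma, which is the main step. Section 4 gives the method, its convergence, the negative results and the complexity bounds. Section 5 lists open questions.

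## 2 Basic definitions and notation

The alphabet $\Sigma$ is fixed, and $\lambda$ is the empty string. As in [SN98], a *grammar* $G=(N,\Sigma,P,S)$ is linear and in normal form. Its productions have the forms $A\to aB$, $A\to Ba$ and $A\to a$, with $A,B\in N$ and $a\in\Sigma$. We write $L_G(A)$ for the set of terminal strings derived from $A$, and $L(G)=L_G(S)$. Target languages are nonempty. A *context* of $A$ in $G$ is a pair $(u,v)$ with $S\Rightarrow_G^*uAv$. Its *size* is $|uv|$.

Each sentential form $uAv$ in a derivation of $x=uwv$ is a *node* of that derivation. It has *label* $A$, *head* $u$, *frontier* $w$, *tail* $v$, *height* $|w|$ and *depth* $|uv|$. There is exactly one node of each height $1,\dots,|x|$.

**Definition 1.** A *marked string* is an expression $u[w]v$ with $u,v\in\Sigma^*$ and $w\in\Sigma^+$. Its *underlying string* is $uwv$. It is *correct* for $G$ if $S\Rightarrow_G^*uAv$ and $A\Rightarrow_G^*w$ for some $A$.

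The label $A$ is not shown. Since $[x]$ is correct exactly when $x\in L(G)$, we identify $[x]$ with the plain string $x$.

**Definition 2.** For $m\ge1$ and $c\ge0$, the *window* $W_G(m,c)$ is the set of marked strings $u[w]v$ that are correct for $G$ and have $|w|=m$ and $|uv|\le c$.

A *presentation* of $G$ is an infinite sequence of correct marked strings, repetitions allowed, whose underlying strings exhaust $L(G)$. It is *persistent* if for every integer $c$ there are infinitely many $m$ such that all members of $W_G(m,c)$ occur in it.

A learner outputs a grammar after each example. It *identifies* $L(G)$ on a presentation if its outputs are eventually one fixed grammar for $L(G)$. It is not told which windows will occur.

Complete skeletons give a persistent presentation, by listing all their nodes. For an unambiguous grammar much less is needed. The *dyadic example* of $x\in L(G)$ marks its node of height $2^{\lfloor\log_2|x|\rfloor}$. The dyadic examples form exactly the set $\bigcup_{j\ge0}W_G(2^j,2^j-1)$, so every listing of them is persistent.

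*Example 1.* The grammar $S\to aA\mid aC$, $A\to Bb$, $B\to Sb$, $C\to Db$, $D\to b$ of [SN98] generates $\{a^ib^{2i}:i\ge1\}$. Its shortest dyadic examples are
$$a[bb],\qquad a[abbb]b,\qquad a[aabbbbbb],\qquad aa[aabbbbbb]bb.$$

## 3 Structural properties of bounded linear grammars

Let $ter(A)$ be the set of letters that occur in strings of $L_G(A)$.

**Definition 3** ([SN98])**.** A grammar is *TSDL* if it satisfies two conditions.

1. It is *strongly backward deterministic*: each terminal string is derived from at most one nonterminal, and in at most one way.
2. If $B\ne C$, and $P$ contains both $A\to aB$ and $A\to aC$, or both $A\to Ba$ and $A\to Ca$, then $ter(B)\ne ter(C)$.

**Definition 4.** Let $k\ge1$. A grammar is *$k$-bounded* if it satisfies three conditions.

1. It is unambiguous.
2. Each terminal string is derived from at most $k$ nonterminals.
3. For each $A$ and $a$, it has at most $k$ productions $A\to aB$ and at most $k$ productions $A\to Ba$.

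Every TSDL grammar is $2^{|\Sigma|}$-bounded, and every unambiguous grammar is $|N|$-bounded. The class of languages is properly enlarged. For instance, $\{a,aa\}$ has a 2-bounded grammar. In a TSDL grammar for it only $S$ could derive $a$, which would force $S\to aS$ or $S\to Sa$ and make the language infinite.

Two statements of [SN98] need qualification, and both bear on our results.

*Example 2.* Lemma 1 of [SN98] asserts that TSDL languages are substitutable. By [CE07], this would make them identifiable from plain strings. However, $S\to aC\mid bC\mid Ca$, $C\to c$ is a TSDL grammar that generates $ac$, $bc$ and $ca$, but not $cb$. So the assertion fails.

*Example 3.* The algorithm of [SN98] compares the letters of individual frontiers, whereas Definition 3 uses $ter(A)$. Consider the TSDL grammar $S\to aS\mid aB\mid c$, $B\to aD$, $D\to b$. Once $aab$ and $aaab$ have appeared, that algorithm merges their nodes of depth one with each other and with the root of $aab$. It then generates $ab$, which is outside the language.

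The discrepancy in Example 3 disappears for *terminal complete* grammars, in which all strings derived from a given nonterminal have the same set of letters. Our positive results do not assume terminal completeness. Our negative results for TSDL grammars hold even with it.

We now describe finite sets of examples that force the target to contain a given language.

**Definition 5.** A *ladder* is a nonempty sequence of pairs of integers $(m_1,c_1),(m_2,c_2),\dots$ with $m_1\ge1$, $c_1\ge0$ and
$$m_{j+1}>m_j,\qquad c_{j+1}\ge m_j+c_j .$$
A *segment* is a nonempty run of consecutive pairs. Given $n$ and $k$, put
$$q(c)=2(k+1)\,n\,(2k)^{kc}+1 .$$
Every finite ladder has *rank* $0$. A finite ladder with first pair $(m,c)$ has *rank* $d+1$ if it contains $q(c)$ pairwise disjoint segments of rank $d$.

**Definition 6.** For a grammar $H$ and a ladder $\mathcal L=(m_j,c_j)_{1\le j\le R}$, let
$$T(H,\mathcal L)=\{[x]:x\in L(H),\ |x|<m_R\}\ \cup\ \bigcup_{j=1}^R W_H(m_j,c_j).$$
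This finite, computable set is a *test set* of $H$ if $\mathcal L$ has rank $k+1$, where $n$ is the number of nonterminals of $H$.

The rank is in the style of the large sets of Ketonen and Solovay [KS81]. The forest in the next proof is the usual bounded search tree for hitting sets [DF99].

**Lemma 1.** *Let $G$ be $k$-bounded, and let $H$ be any grammar with $n$ nonterminals. Suppose that all members of $T(H,\mathcal L)$ are correct for $G$. Then $L(H)\subseteq L(G)$ in each of the following cases:*

*(a) $\mathcal L$ has rank $k+1$;*

*(b) $G$ is strongly backward deterministic and $\mathcal L$ has at least $2M+1$ pairs, where $M=n+n(2k)^{n-1}$.*

*Proof.* We shall find a height at which every relevant match between nonterminals of $H$ and $G$ has already occurred lower down. Unambiguity then joins brackets seen in different examples into pieces of derivations of $G$, and these pieces can be iterated.

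Let $S$ be the axiom of $G$, and put
$$F(w)=\{X:X\Rightarrow_G^*w\},\qquad E(u,v)=\{X:S\Rightarrow_G^*uXv\}.$$
Thus $u[w]v$ is correct for $G$ exactly when $F(w)$ meets $E(u,v)$. We have $|F(w)|\le k$. We also have $|E(u,v)|\le(2k)^{|uv|}$: each of the $|uv|$ steps chooses a side, which determines the letter, and then one of at most $k$ productions.

*Step 1: a search forest.* The vertices are tuples $p=(A;X_1,\dots,X_d)$, where $A$ is a nonterminal of $H$, the $X_i$ are nonterminals of $G$, and $0\le d\le k$. We call $A$ the *symbol* of $p$ and $d$ its *generation*, and we put $\tau(p)=\{X_1,\dots,X_d\}$. There is one root, of generation $0$, for each $A$.

Say that $p$ *misses* a context $(u,v)$ of $A$ in $H$ if $\tau(p)\cap E(u,v)=\emptyset$. Let $t(p)$ be the least size of a missed context, or $\infty$ if there is none. When $t(p)$ is finite, fix a missed context $\gamma_p$ of that size. If also $d<k$, the children of $p$ are the tuples $(A;X_1,\dots,X_d,X)$ with $X\in E(\gamma_p)$. Other vertices have no children. The entries $X_i$ of a vertex are distinct.

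Let $V(c)$ be the set of vertices all of whose proper ancestors have $t\le c$. This set grows with $c$, and it has at most $n(2k)^{kc}$ vertices in each generation. We shall use the following fact.

> $(*)$ Let $\sigma$ be a set of at most $k$ nonterminals of $G$ that meets $E(u,v)$ for every context $(u,v)$ of $A$ in $H$ of size at most $c$. Then some $p\in V(c)$ with symbol $A$ has $\tau(p)\subseteq\sigma$ and $t(p)>c$.

To prove it, start at the root of $A$. Suppose the current vertex has $\tau(p)\subseteq\sigma$ and $t(p)\le c$. Choose $X\in\sigma\cap E(\gamma_p)$. Then $X\notin\tau(p)$, so the generation of $p$ is less than $k$, and we move to the child given by $X$. This descent must stop, and it stops at a vertex as required.

*Step 2: choice of a height.* For each index $j$ of the ladder, let $\Lambda_j$ be the set of vertices $p\in V(c_j)$ such that $t(p)>c_j$ and
$$\tau(p)\subseteq F(w)\quad\text{for some }w\in L_H(A)\text{ with }|w|=m_j,$$
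where $A$ is the symbol of $p$. We claim that some index $j$ has the following property.

> $(**)$ Every $p\in\Lambda_j$ belongs to $\Lambda_i$ for some $i<j$, and has $t(p)>m_j+c_j$.

Say that $p\in\Lambda_j$ *spoils* $j$ if it violates one of these two requirements. A vertex violates the first only at its first appearance. It violates the second only if $t(p)\in(c_j,m_j+c_j]$, and these intervals are pairwise disjoint. So each vertex spoils at most two indices.

In case (b), $|F(w)|\le1$ for all $w$, so every $\Lambda_j$ lies in generations $0$ and $1$. A root has $t\le n-1$ or $t=\infty$, because a nonterminal of $H$ that has a context has one of size less than $n$. These two generations therefore contain at most $M$ vertices, and one of the $2M+1$ indices is unspoiled.

In case (a), call the segment with indices $i,\dots,i'$ *$d$-stable* if $V(c_i)$ and $V(c_{i'})$ agree in generations $0,\dots,d$. We show by induction that for each $d\le k$ there is a $d$-stable segment of rank $k+1-d$. For $d=0$, take the whole ladder.

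Let $d<k$, and take such a segment, with first pair $(m,c)$. It contains $q(c)$ disjoint segments of rank $k-d$, all of them $d$-stable. Suppose that one of these, with indices $i,\dots,i'$, is not $(d+1)$-stable. Then $V(c_{i'})\setminus V(c_i)$ contains a vertex of generation $d+1$. Its parent $p$ lies in $V(c)$, by $d$-stability of the enclosing segment, and hence $c_i<t(p)\le c_{i'}$. Disjoint segments give disjoint intervals $(c_i,c_{i'}]$, and $V(c)$ has fewer than $q(c)$ vertices in generation $d$. So one of the segments is $(d+1)$-stable, which completes the induction.

We obtain a $k$-stable segment of rank $1$. If its first pair is $(m,c)$, it has at least $q(c)$ indices, and all their sets $\Lambda_j$ lie in $V(c)$. Since $2|V(c)|<q(c)$, one of these indices is unspoiled. This proves the claim.

Fix $j$ satisfying $(**)$, and from now on write $m=m_j$, $c=c_j$ and $\Lambda=\Lambda_j$. For each $p\in\Lambda$ choose $i<j$ with $p\in\Lambda_i$, and put $\delta(p)=m-m_i$. Then $1\le\delta(p)<m$.

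*Step 3: joining brackets.* We prove the following.

> $(***)$ Let $p\in\Lambda$ have symbol $A$, and let $B\Rightarrow_H^*xAy$ with $|xy|=\delta(p)$. Then there is $p'\in\Lambda$ with symbol $B$ such that each $Y\in\tau(p')$ satisfies $Y\Rightarrow_G^*xXy$ for some $X\in\tau(p)$.

By the choice of $\delta(p)$, there is $w\in L_H(A)$ with $\tau(p)\subseteq F(w)$ and $|xwy|=m$. Put
$$\sigma=\{Y:Y\Rightarrow_G^*xXy\text{ for some }X\in\tau(p)\}.$$
Then $\sigma\subseteq F(xwy)$, so $|\sigma|\le k$.

Let $(u,v)$ be a context of $B$ in $H$ of size at most $c$. Then $(ux,yv)$ is a context of $A$ of size at most $m+c<t(p)$. So some $X\in\tau(p)$ satisfies
$$S\Rightarrow_G^*uxXyv\Rightarrow_G^*uxwyv .$$
Moreover, $u[xwy]v$ belongs to $W_H(m,c)$, so it is correct for $G$. Hence some derivation of the same string in $G$ passes through a form $uYv$. As $G$ is unambiguous, the two derivations coincide. Therefore $Y\Rightarrow_G^*xXy$, and $Y\in\sigma\cap E(u,v)$.

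Now $(*)$ gives $p'\in V(c)$ with symbol $B$, $t(p')>c$ and $\tau(p')\subseteq\sigma$. The string $xwy\in L_H(B)$ shows that $p'\in\Lambda$.

*Step 4: inclusion.* Let $z\in L(H)$. If $|z|<m$, then $[z]\in T(H,\mathcal L)$, so $z\in L(G)$. Otherwise fix a derivation of $z$ in $H$. Call a node with label $A$ and frontier $w$ *matched* if some $p\in\Lambda$ with symbol $A$ has $\tau(p)\subseteq F(w)$. The node of height $m$ is matched: the window $W_H(m,c)$ is correct for $G$, so $(*)$ applies with $\sigma=F(w)$.

Take the highest matched node. Let it have head $u$, frontier $w$ and tail $v$, and let $p$ match it. If $|uv|\ge\delta(p)$, then $(***)$ shows that the node $\delta(p)$ steps higher is matched, a contradiction. So $|uv|<\delta(p)<t(p)$, and some $X\in\tau(p)$ lies in $E(u,v)$. Thus $S\Rightarrow_G^*uXv\Rightarrow_G^*uwv=z$. □

## 4 Inference method

The method accepts a grammar only after seeing one of its test sets, as in Angluin's use of tell-tale sets [An80]. The search is rationed by the size of the input, a device discussed by Pitt [Pi89].

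Name the nonterminals of each grammar $1,\dots,n$. Order the grammars by the length of their encodings, breaking ties lexicographically. For given $\Sigma$ and $k$, fix a program ENUM that eventually prints each of the following items, and no others:

- every pair $(H,T)$ such that $T$ is a test set of $H$;
- the message "discard $H$", for every $H$ that is not $k$-bounded.

Such a program exists, because the rank condition is decidable and every violation of Definition 4 has a finite witness.

> **Input:** A finite sequence of marked strings, of total length $s$.
>
> **Output:** A linear grammar in normal form.
>
> **Method:**
>
> 1. Let $D$ consist of the examples and their underlying plain strings.
> 2. Run ENUM for $s$ steps.
> 3. Keep each grammar $H$ that has not been discarded and for which a complete pair $(H,T)$ with $T\subseteq D$ has been printed.
> 4. Among these, keep the grammars that generate all the underlying strings.
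> 5. Output the least remaining grammar. If none remains, output a grammar for exactly the underlying strings.

**Fig. 1.** Inference from marked strings.

### 4.1 Convergence and identification in the limit

Fix a $k$-bounded grammar $G$ and a persistent presentation of it. Let $D_\infty$ be the union of the sets $D$ formed in step 1.

**Lemma 2.** *$D_\infty$ contains a test set of $G$.*

*Proof.* Put $c_1=0$. Given $c_j$, persistence provides $m_j$, larger than all earlier heights, with $W_G(m_j,c_j)\subseteq D_\infty$. Put $c_{j+1}=m_j+c_j$. This defines an infinite ladder.

Every infinite ladder has a finite initial segment of any given rank. For rank $0$, take its first pair. For rank $d+1$, cut off $q(c_1)$ successive initial segments of rank $d$, which is possible by induction.

An initial segment of rank $k+1$ gives the required test set, since $D_\infty$ also contains every plain string of $L(G)$. □

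Every member of $D$ is correct for $G$. By Lemma 1, every grammar kept in step 3 therefore generates a subset of $L(G)$.

Call $H$ *admissible* if it is $k$-bounded, generates $L(G)$, and has a test set contained in $D_\infty$. By Lemma 2, $G$ is admissible up to renaming. An admissible grammar survives steps 3 and 4 from some time on. Any other grammar $H$ is rejected from some time on:

- If it is not $k$-bounded, it is eventually discarded.
- If it has no test set in $D_\infty$, it never passes step 3.
- Otherwise Lemma 1 gives $L(H)\subsetneq L(G)$, and $H$ fails step 4 once a missing string has appeared.

Only finitely many grammars precede the least admissible one, so the outputs converge to it. We have proved the main result.

**Theorem 1.** *For every $k$, the method identifies in the limit the language of every $k$-bounded grammar from any persistent presentation. Every conjectured language contains the strings seen so far and is contained in the target, and the final grammar is $k$-bounded. In particular, the TSDL languages are identifiable in the limit from their dyadic examples, which show one node of each skeleton.*

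For TSDL targets, take $k=2^{|\Sigma|}$. One may also let ENUM discard every grammar that is not TSDL, since this too is semidecidable. The same argument then gives convergence to a TSDL grammar.

A bracket can be reduced further, to one bit.

**Corollary 1.** *Let $\varphi:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. There are a decidable set $Q\subseteq\Sigma^+$ and a computable choice of one marking $\mu(x)$ of each $x\in Q$, depending only on $\Sigma$ and $\varphi$, with the following properties.*

1. *For every $\ell$, at most $\varphi(\ell)$ of the lengths $1,\dots,\ell$ occur in $Q$.*
2. *For every $k$, the languages of $k$-bounded grammars are identifiable from positive strings, provided that each example $x\in Q$ carries one bit telling whether $\mu(x)$ is correct for the target.*

*Proof.* Compute positive integers $m_1,m_2,\dots$ with $m_{j+1}>m_j+j$ and $\varphi(m_j)\ge(j+1)^2$. Let $H_1,H_2,\dots$ be a computable list in which every grammar occurs infinitely often. Put $x$ in $Q$ if, for some $j$, we have $x\in L(H_j)$ and $m_j\le|x|\le m_j+j$. In that case let $\mu(x)$ mark the node of height $m_j$ in the first derivation of $x$ in $H_j$.

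No length below $m_1$ occurs in $Q$. If $m_j\le\ell<m_{j+1}$, the number of lengths up to $\ell$ that occur is at most $\sum_{i=1}^j(i+1)\le(j+1)^2\le\varphi(\ell)$.

Give the method $\mu(x)$ when $x\in Q$ and the answer is yes, and give it $[x]$ otherwise. This is a presentation of the target $G$. Whenever $H_j$ equals $G$ up to renaming, unambiguity shows that every member of $W_G(m_j,j)$ is some $\mu(x)$, and its answer is yes. So the presentation is persistent, and Theorem 1 applies. □

### 4.2 Limits of identification

The negative results use Gold's argument [Go67] in the following form.

**Lemma 3.** *Let $D_1\subseteq D_2\subseteq\cdots$ be finite nonempty sets of marked strings with infinite union $D$. No learner identifies the underlying language on all listings of $D$ and of every $D_\ell$.*

*Proof.* Suppose a learner succeeds on every $D_\ell$. In stage $\ell$, list $D_\ell$, and then repeat its members until the learner conjectures its underlying language. Each stage ends, since otherwise the learner fails on a listing of $D_\ell$. The resulting sequence lists $D$, and the learner is wrong on it infinitely often. □

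Let $\nu$ map the positive integers to $\{0,1,2,\dots,\infty\}$. A *$\nu$-presentation* of $G$ lists exactly the correct marked strings $u[w]v$ with $|uv|\le\nu(|w|)$. The function $\nu=0$ gives plain strings, and $\nu=\infty$ shows every node.

**Theorem 2.** *Let $|\Sigma|\ge2$. The TSDL languages are identifiable in the limit from $\nu$-presentations of their TSDL grammars if and only if $\limsup_{m\to\infty}\nu(m)=\infty$. In particular, they are not identifiable from plain positive strings.*

*Proof.* If the upper limit is infinite, every $\nu$-presentation is persistent, and Theorem 1 applies.

Otherwise choose $r\ge1$ with $\nu(m)\le r$ for all $m>r$. Every node shown then has height at most $r$ or depth at most $r$. Put $x_i=b^ra^ib^{r+1}a^i$. The following grammar $G_\ell$ generates $\{x_1,\dots,x_\ell\}$:
$$S\to b^rY_0,\qquad Y_j\to aY_{j+1}\ \ (0\le j<\ell),$$
$$Y_j\to bZ_j,\quad Z_j\to Z_{j-1}a\ \ (1\le j\le\ell),\qquad Z_0\to b^r.$$
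The following grammar $G_\infty$ generates $\{x_i:i\ge1\}$:
$$S\to b^rY_0,\quad Y_0\to aY_1,\quad Y_1\to Y_0a\mid bZ_1,\quad Z_1\to Z_0a,\quad Z_0\to b^r.$$
Each production containing $b^r$ abbreviates a chain of $r$ productions, with fresh nonterminals, that emits the letters from left to right.

In each grammar, a derived string determines its nonterminal. It has $r+1$ letters $b$ for a symbol $Y_j$, and $r$ for a symbol $Z_j$. Every other count determines a symbol of one of the two chains. Among the $Y_j$, and among the $Z_j$, the index is the number of $a$'s to the right of the $b$'s minus the number to the left. Wherever there are two productions, the first letter of the string selects one. No two productions of a nonterminal emit the same letter on the same side. So all these grammars are TSDL. They are also terminal complete and 1-bounded.

For $i\le\ell$, the derivations of $x_i$ in $G_\ell$ and $G_\infty$ give the same marked strings at depths up to $r$, where the initial $b$'s are emitted. They also agree at heights up to $r$, where the frontier is a suffix of the central block. Thus the sets of examples of the $G_\ell$ form an increasing chain whose union is the set of examples of $G_\infty$. Lemma 3 completes the proof. □

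**Proposition 1.** *For $|\Sigma|\ge2$, identification from persistent presentations becomes impossible if any one condition of Definition 4 is removed, even for $k=1$.*

*Proof.* The grammar $S\to bA$, $A\to aA\mid a$ is 1-bounded. Each of the following grammars has exactly its skeletons for $ba,\dots,ba^\ell$:

- $S\to bA_1$, $A_j\to aA_{j+1}$ $(1\le j<\ell)$, $A_j\to a$ $(1\le j\le\ell)$. This satisfies conditions 1 and 3.
- $S\to bA_j$ $(1\le j\le\ell)$, $A_j\to aA_{j-1}$ $(1<j\le\ell)$, $A_1\to a$. This satisfies conditions 1 and 2.

Lemma 3 therefore shows that conditions 2 and 3 are needed, even with complete skeletons.

For condition 1, take the 1-bounded grammar
$$S\to bS',\quad S'\to Yb,\quad Y\to aY',\quad Y'\to Ya\mid bZ,\quad Z\to a.$$
Let $D_\ell$ contain the plain strings $ba^iba^ib$ with $1\le i\le2\ell$, and the marked strings $ba^j[a^hba^h]a^jb$ with $1\le h\le\ell$ and $0\le j\le\ell$. The union of the $D_\ell$ consists of all correct marked strings of odd height at least $3$, so its listings are persistent.

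The set $D_\ell$ is also correct for the grammar
$$S\to bU_0,\qquad U_j\to aU_{j+1}\ \ (0\le j<\ell),\qquad U_j\to V_jb\ \ (0\le j\le\ell),$$
$$V_j\to V_{j-1}a\ \ (-\ell<j\le\ell),\qquad V_{-h}\to A_hb\ \ (1\le h\le\ell),$$
$$A_h\to aA_{h-1}\ \ (1<h\le\ell),\qquad A_1\to a.$$
Here the number of $b$'s in a derived string separates $S$, the $U_j$, the $V_j$ and the $A_h$, and the lengths of the blocks of $a$'s determine the index. So condition 2 holds with $k=1$, and condition 3 holds by inspection. The grammar generates exactly the underlying strings of $D_\ell$. Its windows of large height are empty, so every listing of $D_\ell$ is persistent for it. Lemma 3 applies again. □

### 4.3 Complexity analysis

We first bound the cost of one update on an input of total length $s$.

1. Steps 1 and 2 take time $O(s)$ and produce $O(s)$ symbols.
2. Step 3 takes time $O(s^2)$ by direct comparison.
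3. In step 4, dynamic programming over factors decides $x\in L(H)$ in time $O(|H||x|^2)$. It uses space $O(|H||x|)$, since only two consecutive factor lengths are stored. The grammars and the strings each have total size $O(s)$, so this step takes time $O(s^3)$.
4. Step 5 takes time $O(s)$.

These bounds say nothing about how much data is needed. Following Angluin [An82], call a finite set $T$ of dyadic examples of a TSDL grammar $H$ *characteristic* if every TSDL grammar for which $T$ is correct generates all of $L(H)$. A learner that never overgeneralizes cannot conjecture $L(H)$ before it has seen such a set.

*Upper bound.* Let $H$ have $n$ nonterminals, and put $k=2^{|\Sigma|}$ and $M=n+n(2k)^{n-1}$. The pairs $(2^j,2^j-1)$ with $0\le j\le2M$ form a ladder. By Lemma 1(b), the dyadic examples of length less than $2^{2M+1}$ form a characteristic set.

*Lower bound.* Let $r\ge2$, and put $x_i=e^ra^iba^ife^r$ for $i\ge1$, where $a,b,e,f$ are distinct letters. Let $H_r$ emit the left $e$'s, then the right $e$'s, then $f$, reaching a symbol $Y$. It continues with
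$$Y\to aY',\qquad Y'\to Ya\mid bZ,\qquad Z\to a.$$
This is a terminal complete TSDL grammar for $\{x_i:i\ge1\}$, with $2r+4$ nonterminals. We construct a grammar of the same kind that generates only the $x_i$ of length less than $2^{2^r}$, with the same dyadic examples for them.

A *move* removes a specified letter from a specified end of a string. The $2r$ letters $e$ can be removed in $\binom{2r}{r}\ge2^r$ orders. Choose distinct orders $\rho_0,\dots,\rho_{2^r-1}$, where $\rho_0$ is the one used by $H_r$. For each $x_i$ of length less than $2^{2^r}$, let $j=\lfloor\log_2|x_i|\rfloor$, so that $1\le j<2^r$. Put $h=2^{j-1}$, and define the *route* of $x_i$ as follows.

- If $h>i$, perform $\rho_0$, remove $i$ letters $a$ on the left, and remove $f$. The remainder is $y_i=ba^i$.
- If $h\le i$, perform $\rho_j$, remove $i-h+1$ letters $a$ on the left, and remove $f$. The remainder is $y_i=a^{h-1}ba^i$.

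The route determines $i$. No route is a proper prefix of another, because each ends with its only removal of $f$.

The nonterminals of the new grammar are the proper prefixes of routes, together with a symbol $\langle y\rangle$ for each nonempty prefix $y$ of some $y_i$. The empty route prefix is the axiom. Each move of a route gives a production from the prefix before it to the prefix after it, emitting that letter on that side. The complete route of $x_i$ is read as $\langle y_i\rangle$. The symbols $\langle y\rangle$ have the productions $\langle y'z\rangle\to\langle y'\rangle z$ and $\langle z\rangle\to z$, where $z$ is a letter.

A string derived from a route prefix is what remains of some $x_i$ after that prefix. It contains $ba^if$, so it determines $i$. Its length then determines the prefix and the derivation. The symbol $\langle y\rangle$ derives only $y$, which contains no $f$. Hence the grammar is strongly backward deterministic. No two productions of a nonterminal make the same move, so it is TSDL. It is terminal complete, since strings derived from a route prefix contain $a$, $b$ and $f$, and the prefix determines whether they contain $e$.

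It remains to compare the nodes of height $2^j=2h$. If $h>i$, then $2h\ge2i+2$, so both grammars reach this node by the end of their common moves $\rho_0$. If $h\le i$, its frontier is $a^{h-1}ba^h$ in both grammars, and the unique $b$ fixes its position. So the dyadic examples agree. Since the new language is finite, every characteristic set of $H_r$ contains a string of length at least $2^{2^r}$.

**Theorem 3.** *For fixed $\Sigma$ and $k$, an update takes time $O(s^3)$ and space $O(s^2)$. Every TSDL grammar with $n$ nonterminals has a characteristic set of dyadic examples of length at most $2^{2^{O(n)}}$. If $|\Sigma|\ge4$, length $2^{2^{\Omega(n)}}$ is necessary in the worst case, even among terminal complete grammars.*

## 5 Conclusions and future work

Identification of TSDL languages requires structural information, but one node per string, or one predetermined bit, is enough. The proof uses only unambiguity and two numerical bounds, and none of these can be removed.

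The gain is in the information and the hypotheses required. The method is enumerative, and it identifies the language without necessarily recovering the original skeletons. Theorem 3 also shows that dyadic examples may have to be very long.

Two questions remain. One is how the length of the necessary examples falls as more nodes of each skeleton are shown. The other is whether one node per string suffices for nonlinear context-free grammars under similar bounds, where a derivation need not have a node of every height.
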